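# How Short Can a Certificate of Statistical Validity Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ngo and Kim [NK26] showed that every deterministic algorithm making $k$ adaptive statistical queries of tolerance $\tau$ has a publicly-verifiable Certificate of Statistical Validity (pvCSV) that can be checked with $O(\log(k)/\tau^2)$ samples. Their certificate lists all $k$ answers. We ask how much of this list has to be published.

Given a common random string, the optimal length for a verifier with $m$ samples is
$$\Theta\!\left(\frac{k}{m\tau^2}\right)\text{ bits},\qquad\text{for all}\quad \frac{\log k}{\tau^2}\lesssim m\lesssim\frac{\sqrt k}{\tau}.$$
In particular, a vanishing fraction of a bit per query suffices. For $m\lesssim k^{1/6}$, the lower bound holds even if the algorithm outputs a single bit, and even if soundness is required only against honest provers who hold the wrong distribution. Hence sample-efficient pvCSVs cannot be made succinct in general, with or without cryptography.

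## 1 Introduction

A user who downloads a trained model usually has some data of their own, but far too little to repeat the training. Proof systems for learning [GRSY21, MS23] let such a user check the work of an untrusted learner. Ngo and Kim [NK26] made these proofs non-interactive. In their pvCSVs, the learner publishes one certificate, and each user tests it against their own distribution.

Their basic construction applies to any deterministic Statistical Query (SQ) algorithm. The learner publishes the answers to the algorithm's $k$ queries. The user replays the algorithm and checks all the answers in one batch. At constant tolerance, this takes $O(\log k)$ samples, compared with the $\tilde O(\sqrt k)$ used to answer the queries adaptively. The certificate has $O(k\log(1/\tau))$ bits, so it grows with the length of the training run, however small the result.

**This Work.** The published list is highly redundant. Once a user knows the first $j-1$ answers, they know the $j$-th query, and their own sample estimates it within tolerance. Yet they cannot discard the list. If they feed their own estimates to the algorithm, later queries may overfit their sample. The certificate supplies an execution that is *independent of the user's data*. We determine how many bits this costs.

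### 1.1 Our Contributions

We count everything that the prover publishes, and the verifier outputs the hypothesis. We allow a common random string, which need not be trusted for soundness.

**Less Than One Bit per Query.** Section 3 gives a new certificate for every deterministic SQ algorithm.

**Theorem 1.** *Suppose a deterministic algorithm learns a goal $\mathcal G$ using $k$ adaptive queries of tolerance $\tau$. For every $m\gtrsim\log(k)/\tau^2$, there is a statistically-sound pvCSV for $\mathcal G$ with the following complexities.*

- *Verifier sample complexity: $m$*
- *Honest prover sample complexity: $O(m\sqrt{k\log k})$*
- *Certificate size: $O(1+k/(m\tau^2))$*

If data records have $\ell$ bits, the common string can be removed for $O(\log(\ell km))$ more bits. Thus, with no setup and the same $O(\log(k)/\tau^2)$ verifier samples as [NK26], the length drops from $O(k\log(1/\tau))$ to $O(k/\log k+\log(\ell/\tau))$.

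**A Matching Lower Bound.** Section 4 shows that the trade-off is optimal in all three parameters.

**Theorem 2.** *For every $k$ and every small $\tau$, there is a goal, learned by a deterministic algorithm with $k$ queries of tolerance $\tau$, for which every pvCSV with $1/\tau^2\le m\lesssim\sqrt k/\tau$ verifier samples has length $\Omega(k/(m\tau^2))$.*

At constant tolerance, the trade-off therefore ends abruptly. A verifier with a small constant times $\sqrt k$ samples still needs $\Theta(\sqrt k)$ bits. A verifier with $O(\sqrt{k\log k})$ samples can run the algorithm alone and needs none.

**Certifying a Single Bit.** The goal in Theorem 2 has long hypotheses. One might hope that a short hypothesis always has a short certificate, as it does for succinct arguments about ordinary computation. Section 5 rules this out.

**Theorem 3.** *For $1/\tau^2\le m\lesssim k^{1/6}$, the bound $\Omega(k/(m\tau^2))$ holds for a goal with just two hypotheses. It holds even if soundness is required only against the honest prover run on a distribution different from the verifier's.*

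So with $\mathrm{polylog}(k)$ samples, certifying one bit can take $k/\mathrm{polylog}(k)$ bits. The offending prover follows the protocol, so neither a random oracle nor a computational assumption helps.

### 1.2 Technical Overview and Discussion of Results

**Compressing an Execution.** The prover rounds each answer at random to a grid of width about $\tau$, with probabilities that vary smoothly with the answer. The verifier knows each answer to within about $1/\sqrt m$. Its prediction of each rounding is then off by about $1/(m\tau^2)$ in relative entropy. Correlated sampling, applied to the whole execution, lets the prover pay only the sum of these errors.

**Tracing Without Secrets.** The attacks of [HU14, SU15] on adaptive data analysis give each record a score and discard the records whose scores grow large. Their analyst knows the distribution. Here the algorithm is public and knows nothing about the distribution, and the verifier may explore all of its branches.

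We build the discarding into the data. A record has an entry at every node of the algorithm's decision tree, and its entries are erased below any node where its score is too large. The algorithm uses additional queries to center the scores. We show that, given the verifier's sample, each leaf has probability $\exp(-\Omega(k/(m\tau^2)))$ of being a valid output.

**From Search to Decision.** To obtain a one-bit goal, we write the bit at the valid leaves. If it were written in the clear, the verifier could inspect all the leaves at once. We therefore place it in a *sealed envelope*: a distribution from which statistical queries recover the bit, although $2m$ samples reveal nothing about it. A spectral argument then shows that a verifier who cannot guess a valid leaf does not notice when the envelopes at all valid leaves are replaced.

**Scope.** Like [NK26], we focus on statistical resources. The verifier of Theorem 1 takes exponential time. Proposition 3.3 gives a weaker compression with a verifier that runs the algorithm once. Our hard instances have records of up to $2^k$ bits, and on such records removing the common string is expensive. We do not determine the optimal length without that string, for short records, or for one-bit goals when $m\gg k^{1/6}$.

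### 1.3 Related Works

**Proof Length in Statistical Verification.** To our knowledge, the length bound of [NK26] was the best known for general SQ algorithms. For distribution testing, Chiesa and Gur [CG18] showed that a $c$-bit proof and an $m$-sample verifier yield a tester with $O(cm)$ samples; see [CPS+26] for recent work in that model. Since $\tilde O(\sqrt k)$ samples suffice to run our algorithms at constant tolerance, that argument cannot give a lower bound beyond $\tilde O(\sqrt k/m)$. The true length is $\Theta(k/m)$.

**Adaptive Data Analysis.** The scores in Section 4 follow fingerprinting codes [Tar03] and their interactive use in [HU14, SU15]. Elder [Eld16] proposed removing the analyst's knowledge of the distribution, and proved lower bounds against a restricted family of mechanisms. Nissim, Stemmer, and Tsfadia [NST23] proved computational lower bounds for such analysts under public-key assumptions. These works do not consider a prover.

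**Techniques.** Our encoder uses correlated sampling with hashing, as in Braverman and Rao [BR11], in the exponential-race form used by Li and Anantharam [LA21]. The quadratic gain from smooth rounding also underlies the spherical cubes of [KORW08]. Paying to agree on a value that the receiver can already approximate is the theme of Steinberg's common reconstruction problem [Ste09]. We also use Newman's reduction of shared randomness [New91], randomly shifted rounding [SZ99], and the spectral decomposition behind the tensorization of maximal correlation [Wit75].

## 2 Preliminaries

### 2.1 SQ Algorithms and Their Certificates

We call an element of the domain a *record*. A query is a predicate $q$ on records, and $\mathcal D(q)$ is its mean under $\mathcal D$. For a sample $S$, we write $S(q)$ for the empirical mean.

Let $\mathcal A$ be a deterministic algorithm making $k\ge2$ queries, and let $q_u$ be its next query after receiving the answers $u$. A sequence $a\in[0,1]^k$ is *$\tau$-valid* for $\mathcal D$ if $|a_j-\mathcal D(q_{a_{<j}})|\le\tau$ for all $j$. A *goal* assigns a set $\mathcal G(\mathcal D)$ of hypotheses to each distribution. The algorithm *$\tau$-SQ learns* $\mathcal G$ if its output on every $\tau$-valid sequence lies in $\mathcal G(\mathcal D)$. We write $\mathcal G_{\mathcal A}(\mathcal D)$ for the set of these outputs, so $\mathcal A$ always learns $\mathcal G_{\mathcal A}$.

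**Definition 2.1** (adapted from [NK26]). In an *$(m,c)$-scheme* for $\mathcal G$, both parties see a random string $r$ of any length, independent of all data. The prover has access to $\mathcal D_P$ and publishes $\pi\in\{0,1\}^c$. The verifier reads $\pi$, privately draws $m$ samples from $\mathcal D_V$, and outputs a hypothesis or rejects.

- **Completeness:** If $\mathcal D_P=\mathcal D_V$ and the prover is honest, the verifier outputs an element of $\mathcal G(\mathcal D_V)$ with probability at least $2/3$.
- **Universal Soundness:** For every $\mathcal D_V$ and every prover, the verifier outputs a hypothesis outside $\mathcal G(\mathcal D_V)$ with probability at most $1/3$.

A *weakly sound* scheme need only satisfy the second condition for the honest prover, run on an arbitrary $\mathcal D_P$.

In [NK26], the prover publishes the hypothesis alongside the certificate. Our provers can do so too, since they know the hypothesis that the verifier will recover. For one-bit goals, the two conventions differ by at most one bit. The string $r$ may be a random oracle.

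Our hard algorithms only compare answers with $1/2$, so each has fewer than $2^k$ possible queries. We describe their records using real numbers. To obtain a finite domain, replace each record by its values on all possible queries. A verifier can perform this replacement itself, so lower bounds for the original records carry over.

### 2.2 Two Tools

**Proposition 2.2** ([Bla25, Theorem 3], as stated in [NK26]). *For all $\alpha,\delta>0$, there is a mechanism that answers $k$ adaptively chosen queries, all within $\alpha$ with probability at least $1-\delta$, using $O(\sqrt{k\log(k/\delta)\log(1/\delta)}/\alpha^2)$ samples.*

**Fact 2.3.** *If $g\sim N(0,\sigma^2I_d)$, then $\Pr[\|g\|_1\le\beta\sigma d]\le(2.2\beta)^d$.*

Indeed, the density is at most $(0.4/\sigma)^d$, and the ball has volume $(2\beta\sigma d)^d/d!\le(2e\beta\sigma)^d$.

Throughout, $C$ denotes a sufficiently large absolute constant.

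## 3 Short Certificates for Every Deterministic SQ Algorithm

Fix $\tau\le1$ and $m\ge C\log(k)/\tau^2$. Put $\Delta=1/\lceil4/\tau\rceil\in[\tau/5,\tau/4]$ and $\varepsilon=1/(m\Delta^2)$, and let $\Gamma=\Delta\mathbb Z\cap[0,1]$.

Let $\psi(x)=(1-x)^2(1+2x)$ on $[0,1]$, and $\psi(x)=0$ for $x>1$. For $p\in[0,1]$ and $a\in\Gamma$, define
$$K_p(a)=\psi\!\left(\frac{|p-a|}{\Delta}\right),\qquad \tilde K_p(a)=\frac{K_p(a)+\varepsilon\,\mathbf 1[|p-a|\le2\Delta]}{1+5\varepsilon}.$$
Since $\psi(x)+\psi(1-x)=1$ on $[0,1]$, the function $K_p$ is a distribution on the grid points next to $p$. At most five grid points lie within $2\Delta$ of $p$, so $\tilde K_p$ has total mass at most $1$. The prover rounds with $K$, and the verifier predicts with $\tilde K$.

**Lemma 3.1.** *Suppose $|p-\hat p|\le\Delta$, and let $\delta=2|p-\hat p|/\Delta$. Then*
$$\mathbb E_{a\sim K_p}\!\left[\frac{K_p(a)}{\tilde K_{\hat p}(a)}\right]\le e^{\zeta(p,\hat p)},\qquad\text{where }\ \zeta(p,\hat p)=20\varepsilon+60\delta^2+15\delta^4/\varepsilon.$$

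*Proof.* On $[0,1]$, the derivative of $\sqrt\psi$ is $-3x/\sqrt{1+2x}$, which has magnitude at most $2$. Hence $|\sqrt{K_p(a)}-\sqrt{K_{\hat p}(a)}|\le\delta$.

Consider the grid points $a$ within $2\Delta$ of $\hat p$. They include the supports of $K_p$ and $K_{\hat p}$. Put $x_a=K_p(a)$ and $y_a=K_{\hat p}(a)+\varepsilon$. Then $|x_a-y_a|\le2\delta\sqrt{K_{\hat p}(a)}+\delta^2+\varepsilon$, so
$$(x_a-y_a)^2/y_a\le12\delta^2+3\delta^4/\varepsilon+3\varepsilon.$$
Now $x_a^2/y_a=2x_a-y_a+(x_a-y_a)^2/y_a$ and $\sum_a(2x_a-y_a)\le1$. Summing over at most five points bounds the expectation by $(1+5\varepsilon)(1+60\delta^2+15\delta^4/\varepsilon+15\varepsilon)\le e^{\zeta}$. ∎

> **Protocol 1: Compressed pvCSV**
>
> **Setup:** Let $N=500\,e^{C_1k\varepsilon}$, for a constant $C_1$ chosen below, and let $c=\lceil\log_2(100N)\rceil$. For each $a\in\Gamma^k$, the common string specifies $X_a\sim\mathrm{Exp}(1)$ and a uniform label $H_a\in\{0,1\}^c$, all independent.
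>
> **Prover:**
> 1. Draw the samples and coins $\omega$ of the mechanism in Proposition 2.2, with accuracy $1/\sqrt m$ and failure probability $0.01$.
> 2. For each prefix $u$, let $p_u\in[0,1]$ be the mechanism's answer to $q_u$ when it is run with $\omega$ on the queries along $u$. Define $P(a)=\prod_jK_{p_{a_{<j}}}(a_j)$.
> 3. Let $a^*$ minimize $X_a/P(a)$. Publish $\pi=H_{a^*}$.
>
> **Verifier:**
> 1. Draw independent samples $S,S'$ of size $m$. Define $Q(a)=\prod_j\tilde K_{S(q_{a_{<j}})}(a_j)$.
> 2. Form the list $\mathcal L=\{a:X_a\le NQ(a)\}$. Reject unless exactly one $a\in\mathcal L$ has $H_a=\pi$.
> 3. Reject if $|a_j-S'(q_{a_{<j}})|>3\tau/4$ for some $j$. Otherwise, output the result of $\mathcal A$ on $a$.

**Theorem 3.2** (Formal Statement of Theorem 1). *Suppose $\mathcal A$ is deterministic and $\tau$-SQ learns $\mathcal G$ with $k$ queries, and let $m\ge C\log(k)/\tau^2$. Protocol 1 is a $(2m,c)$-scheme for $\mathcal G$ with $c=O(1+k/(m\tau^2))$. Its honest prover uses $O(m\sqrt{k\log k})$ samples. On the domain $\{0,1\}^\ell$, the common string can be removed by adding $O(\log(\ell km))$ bits.*

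*Proof.* The length follows from $\varepsilon\le25/(m\tau^2)$, and the prover's sample complexity follows from Proposition 2.2.

*Universal Soundness:* Fix any common string, any $\pi$, and any $S$. These determine the sequence $a$ checked in Step 3. By Hoeffding's inequality, with probability at least $0.99$, the sample $S'$ estimates all $k$ of its queries within $\tau/4$. In that case, acceptance implies that $a$ is $\tau$-valid for $\mathcal D_V$, so the output lies in $\mathcal G(\mathcal D_V)$.

*Completeness:* Let $\mathcal D_P=\mathcal D_V=\mathcal D$. Given $\omega$, the variables $X_a/P(a)$ are independent exponentials with rates $P(a)$. Hence $a^*\sim P$ and $X_{a^*}/P(a^*)\sim\mathrm{Exp}(1)$. The pair $(\omega,a^*)$ is independent of $S$ and $S'$. It is distributed exactly as if the mechanism had interacted with an analyst who rounds each answer using $K$ and passes the result to $\mathcal A$.

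Let $q_j$ and $p_j$ be the queries and the mechanism's answers along $a^*$, and let $\hat p_j=S(q_j)$. Each of the following holds with probability at least $0.99$:

1. $|p_j-\mathcal D(q_j)|\le1/\sqrt m\le\Delta/2$ for all $j$;
2. $|\hat p_j-\mathcal D(q_j)|\le\Delta/2$ for all $j$.

Condition on any $(\omega,a^*)$ satisfying the first event. The second and fourth moments of $\hat p_j-\mathcal D(q_j)$ are at most $1/m$ and $1/m^2$. Therefore $\mathbb E\,\zeta(p_j,\hat p_j)=O(\varepsilon)$. For a suitable $C_1$, Markov's inequality gives $\sum_j\zeta(p_j,\hat p_j)\le C_1k\varepsilon$ with probability at least $0.99$.

Next, fix $\omega$ and $S$, and reveal $a^*$ one coordinate at a time. By Lemma 3.1, each factor of
$$\prod_{j=1}^k\mathbf 1[|p_j-\hat p_j|\le\Delta]\;e^{-\zeta(p_j,\hat p_j)}\;\frac{K_{p_j}(a^*_j)}{\tilde K_{\hat p_j}(a^*_j)}$$
has conditional expectation at most $1$. (A factor is zero when its indicator is.) So the product is at most $100$ with probability at least $0.99$. Also $X_{a^*}\le5P(a^*)$ with probability at least $0.99$. Together, these five events give
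$$X_{a^*}\le5P(a^*)\le500\,e^{C_1k\varepsilon}Q(a^*),$$
so $a^*\in\mathcal L$.

Since $Q$ has mass at most $1$ and is independent of the $X_a$, we have $\mathbb E|\mathcal L|\le N$. The labels are independent of $\mathcal L$ and $a^*$. So another member of $\mathcal L$ has label $\pi$ with probability at most $N2^{-c}\le0.01$. Finally, the first event gives $|a_j^*-\mathcal D(q_j)|\le\tau/2$, so Step 3 accepts $a^*$ except with probability $0.01$. In all, the verifier recovers and accepts the valid sequence $a^*$ with probability at least $0.93$.

*Removing the common string:* Let $n$ be the total number of samples of both parties. For $x\in(\{0,1\}^\ell)^n$, let $g_r(x)$ be the probability, over the mechanism's coins, that the verifier recovers and accepts $a^*$ on samples $x$ and string $r$. By Hoeffding's inequality and a union bound over $x$, some fixed list of $O(\ell n)$ strings has average $g_r(x)$ within $0.01$ of $\mathbb E_r\,g_r(x)$ for every $x$.

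The prover picks a random string from this list and also publishes its index. Soundness was proved for every string, so it is unchanged. The verifier accepts an honest certificate with probability at least $0.92$, and so outputs a good hypothesis with probability at least $0.91$. ∎

A simpler encoding avoids the exhaustive search, at the cost of a longer certificate.

**Proposition 3.3.** *In the setting of Theorem 3.2, let $\beta=\sqrt{\log(k)/(m\tau^2)}$. There is a $(2m,\,O(1+k\beta\log(1/\beta)))$-scheme in which each party runs $\mathcal A$ once.*

*Proof.* Take $\rho=\Theta(\sqrt{\log(k)/m})$ such that $m$ samples estimate any $k$ fixed queries within $\rho$ with probability $0.99$. For large $C$, we have $\rho\le\Delta/800$. The common string gives independent uniform offsets $u_j\in[0,\Delta)$.

The prover obtains $\rho$-accurate answers $p_j$ from Proposition 2.2. It rounds $p_j$ to the nearest point of $u_j+\Delta\mathbb Z$ and passes that point, clipped to $[0,1]$, to $\mathcal A$. It *flags* $j$ if $p_j$ is within $2\rho$ of a midpoint of this grid. It publishes the flagged set and, for each flagged $j$, the parity of the chosen grid index.

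Since $u_j$ is independent of $p_j$, each index is flagged with probability $4\rho/\Delta$. So with probability $0.99$, at most $400k\rho/\Delta=O(k\beta)$ indices are flagged, and the message fits in the stated length.

The verifier rounds $S(q_j)$ to the nearest grid point, using only points of the published parity if $j$ is flagged. With probability $0.98$, we have $|S(q_j)-p_j|\le2\rho<\Delta/2$ along the prover's entire execution. By induction, the verifier then reproduces that execution. It finishes with Step 3 of Protocol 1, whose analysis is unchanged. ∎

## 4 A Matching Lower Bound

Fix $\tau\le10^{-3}$ and an integer $L\ge10$, and put $\sigma=320\tau$.

### 4.1 A Walk That Erases the Records It Overfits

Consider the $4$-ary tree of depth $L$ in which the edges leaving each node are labeled by the pairs in $\{\pm1\}^2$. Each internal node $v$ has a parameter $\mu_v$. Our prior draws these independently from $N(0,\sigma^2)$.

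**The Distribution $\mathcal D_\mu$.** To generate a record, draw $z_v\sim N(\mu_v,1)$ independently at every internal node. For a root-to-leaf path with nodes $v_1,\dots,v_{L+1}$ and labels $(a_1,e_1),\dots,(a_L,e_L)$, define
$$W_j=\sum_{l\le j}a_lz_{v_l},\qquad M_j=\sum_{l\le j}a_l\mu_{v_l},\qquad b_j=\sqrt L\sum_{l\le j}e_l.$$
Here $W_j$ is the record's score, $M_j$ is its mean, and $b_j$ will be a public estimate of that mean.

The record is *alive* at $v_j$ if $W_l\le b_l+5\sqrt L$ for all $l<j$. It shows $z_v$ at every internal node where it is alive, and shows $\bot$ at the others. It also contains one independent fair coin. Whether a record is alive at a node is determined by the entries it shows at that node's proper ancestors.

**The Algorithm $\mathsf{Walk}$.** Starting at the root, the algorithm makes two queries at each node $v_j$.

1. The first query is $\mathbf 1[z_{v_j}\ge0]$ on records alive at $v_j$, and the coin on other records. Set $a_j=+1$ if the answer is at least $1/2$, and $a_j=-1$ otherwise.
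2. The second query is $\mathbf 1[\text{alive at }v_j\text{ and }W_j\ge b_{j-1}]$. Set $e_j$ by the same rule.

It then follows the edge $(a_j,e_j)$. After $2L$ queries, it outputs the leaf it has reached.

Call $\mu$ *regular* if $|\mu_v|\le\sqrt L$ for all $v$ and $\sum_{j\le L}|\mu_{v_j}|\ge\sigma L/20$ on every path. By the Gaussian tail bound and Fact 2.3, $\mu$ fails to be regular with probability at most
$$4^L\big(2e^{-L/(2\sigma^2)}+0.11^L\big)\le0.01.$$
For regular $\mu$, let $\Lambda(\mu)$ be the set of leaves that $\mathsf{Walk}$ reaches on $\tau$-valid sequences for $\mathcal D_\mu$. For other $\mu$, let $\Lambda(\mu)=\emptyset$.

**Lemma 4.1.** *On the path to any leaf in $\Lambda(\mu)$, we have $|M_j-b_j|\le2\sqrt L$ for all $j$, and $M_L\ge\sigma L/40$.*

*Proof.* We prove the first claim by induction, starting from $M_0=b_0=0$. Suppose it holds for all $l<j$. For a fresh record, $W_l-M_l$ is a standard Gaussian random walk. It must exceed $3\sqrt L$ for the record to be dead at $v_j$. By Doob's maximal inequality, this has probability at most $e^{-9/2}$. So the record is alive with probability $\rho\ge0.9$.

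Let $\Phi$ be the standard normal distribution function. If $M_j\ge b_{j-1}+\sqrt L$, the second query has mean at least $\Phi(1)-0.1>0.7$, which forces $e_j=+1$. If $M_j\le b_{j-1}-\sqrt L$, its mean is at most $\Phi(-1)<0.2$, which forces $e_j=-1$. Regularity gives $|M_j-b_{j-1}|\le3\sqrt L$, so in both cases $|M_j-b_j|\le2\sqrt L$. In the remaining case $|M_j-b_{j-1}|<\sqrt L$, and either sign gives the same bound.

The first query has mean $\frac12+\rho\,(\Phi(\mu_{v_j})-\frac12)$. Since $\Phi(x)-\frac12\ge x/3$ on $[0,1]$, the sign $a_j$ agrees with $\mu_{v_j}$ whenever $|\mu_{v_j}|>4\tau$. Thus $a_j\mu_{v_j}\ge|\mu_{v_j}|-8\tau$. Summing gives $M_L\ge\sigma L/20-8\tau L=\sigma L/40$. ∎

### 4.2 No Leaf Can Be Guessed

Let $Z$ consist of $m$ records from $\mathcal D_\mu$. Call $Z$ *tame* if $\sum_{i=1}^m\max_v|z_{i,v}|\le300m\sqrt L$, where each maximum is over the entries shown.

Under the prior, each underlying $z_{i,v}$ is a centered Gaussian of variance at most $2$. So each maximum has expectation at most $\sqrt{4\ln(2\cdot4^L)}\le3\sqrt L$. By Markov's inequality, $Z$ is tame with probability at least $0.99$.

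**Lemma 4.2.** *Let $m\le\sqrt L/(25000\,\sigma)$. For every tame $Z$ and every leaf $w$,*
$$\Pr[w\in\Lambda(\mu)\mid Z]\le p_*:=\exp\!\left(-\frac{L}{12800\,(1+m\sigma^2)}\right).$$

*Proof.* Let $I_v$ be the set of records alive at $v$. Erasures are determined by entries shown at ancestors. So, as a function of $\mu$, the likelihood of $Z$ is proportional to $\prod_v\prod_{i\in I_v}e^{-(z_{i,v}-\mu_v)^2/2}$. Given $Z$, the variables
$$\eta_v=(|I_v|+\sigma^{-2})\mu_v-\sum_{i\in I_v}z_{i,v}$$
are therefore independent centered Gaussians with variances $|I_v|+\sigma^{-2}$.

Fix the path to $w$. Let $t_i\in[L]$ be the last round in which record $i$ is alive, and write $W_{i,j}$ for its score. Then
$$\sum_{j=1}^La_j\eta_{v_j}=\frac{M_L}{\sigma^2}-\sum_{i=1}^m\big(W_{i,t_i}-M_{t_i}\big).\tag{1}$$

Suppose $w\in\Lambda(\mu)$. Record $i$ is alive at $v_{t_i}$, so Lemma 4.1 gives $W_{i,t_i-1}-M_{t_i-1}\le7\sqrt L$. The last step adds at most $\max_v|z_{i,v}|+\sqrt L$. Hence the right side of (1) is at least
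$$\frac{L}{40\sigma}-308m\sqrt L\ge\frac{L}{80\sigma}.$$
Given $Z$, the left side of (1) is a centered Gaussian of variance at most $L(m+\sigma^{-2})$. It reaches $L/(80\sigma)$ with probability at most $p_*$. ∎

**Theorem 4.3** (Formal Statement of Theorem 2). *Let $\tau\le10^{-3}$, and let $\mathcal A$ be $\mathsf{Walk}$ with $L=\lfloor k/2\rfloor$. If $1/\tau^2\le m\le\sqrt k/(C\tau)$, then every $(m,c)$-scheme for $\mathcal G_{\mathcal A}$ has $c=\Omega(k/(m\tau^2))$.*

*Proof.* For large $C$, we have $L\ge10$ and Lemma 4.2 applies. Draw $\mu$ from the prior and run the honest scheme on $\mathcal D_\mu$. With probability at least $2/3-0.02$, the verifier's sample $Z$ is tame and its output lies in $\Lambda(\mu)$.

Given $Z$, the common string, and the verifier's coins, there are at most $2^c$ possible outputs. By Lemma 4.2 and a union bound, $2^cp_*\ge1/2$. Finally, $\log_2(1/p_*)=\Omega(k/(m\tau^2))$, and it exceeds $2$ when $C$ is large. ∎

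This proof uses only completeness. It applies equally to an interactive, trusted prover who sees the verifier's sample and sends $c$ bits in total.

## 5 Certifying a Single Bit

For a one-bit goal, completeness alone gives no lower bound, since the prover can simply announce the bit. To use soundness, we need two more ingredients.

### 5.1 Sealed Envelopes

**Lemma 5.1.** *For all integers $n,b\ge1$, there are priors $\Pi_{+1},\Pi_{-1}$ over distributions on a finite set, and a deterministic algorithm $\mathsf{Open}$ making $O(n^6+b)$ queries, with the following properties.*

- **Hiding:** *The law of $n$ samples from a random $F\sim\Pi_\theta$ does not depend on $\theta$.*
- **Opening:** *With probability at least $1-2^{-b}$ over $F\sim\Pi_\theta$, the algorithm outputs $\theta$ on every sequence that is $(1/20)$-valid for $F$.*

*Proof.* Fix a large constant integer $C_0$, and set
$$\nu=2^{11},\qquad B=10\sqrt n,\qquad\lambda=\frac1{1000n^2},\qquad d=C_0n^5,\qquad R=n+\lceil b/d\rceil.$$
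Let $\kappa(u)=1$ if $|u|\le B$, and $\kappa(u)=1/3$ otherwise.

*Construction:* We define a random *level-$j$ envelope* for $\theta$ by induction, and let $\Pi_\theta$ be its law at level $n$. At level $0$, it is the point mass on $\theta$. At level $j\ge1$, it is the product of $R$ independently drawn distributions, called *blocks*. A block is drawn as follows.

1. Draw $\mu\sim N(0,\nu^2I_d)$.
2. For every *address* $x=(a,t,h)\in\{\pm1\}^d\times[d]\times[d]$, independently draw $U_x$ with density proportional to $\kappa(u)^{-j}e^{-u^2/2}$. Put
$$Y_x=(j+\nu^{-2})\frac{\langle a,\mu\rangle}{\sqrt d}-jt-\Big(j+\frac1\lambda\Big)U_x.$$
3. For every address $x$, independently draw a level-$(j-1)$ envelope $F_x$ for the bit $\theta\cdot\mathrm{sign}(Y_x)$.

A record from the block consists of $z\sim N(\mu,I_d)$ and one entry per address. Write $s_x(z)=\langle a,z\rangle/\sqrt d-t$. Given $z$, the entries are independent, and entry $x$ is *present* with probability
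$$\kappa(U_x)\exp\!\big(-\lambda(U_x-s_x(z))^2/2\big).$$
A present entry holds a fresh record from $F_x$. An absent entry holds $\bot$.

*Hiding:* We show by induction that $j$ records from a random level-$j$ envelope have a law independent of $\theta$. This is trivial for $j=0$. The blocks are independent given $\theta$, so it suffices to consider one block.

Condition on $z_1,\dots,z_j$ and on which entries are present in which records. The law of this information does not involve $\theta$. Given it, $\mu$ and all the $U_x$ are independent, because their joint likelihood factors. The vector $\mu$ is Gaussian with mean $\sum_iz_i/(j+\nu^{-2})$.

Call an address *full* if it is present in all $j$ records. At a full address, the factors of $\kappa$ cancel, so $U_x$ is Gaussian with mean $\sum_is_x(z_i)/(j+1/\lambda)$. The conditional mean of $Y_x$ is then
$$\sum_{i=1}^j\frac{\langle a,z_i\rangle}{\sqrt d}-jt-\sum_{i=1}^js_x(z_i)=0.$$
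Thus $(Y_x)_{x\text{ full}}$ is a centered Gaussian vector whose coordinates are almost surely nonzero. It has the same law as its negation. So the joint law of the bits $\theta\cdot\mathrm{sign}(Y_x)$ at full addresses does not depend on $\theta$.

Given all the bits, the contents at different addresses are independent. An address that is not full shows at most $j-1$ records from $F_x$, whose law does not depend on its bit by induction. This proves hiding.

*The algorithm:* $\mathsf{Open}$ descends through the nested envelopes. To *test* an event $E$ in the current envelope, it asks for the probability that the current envelope's record is present within the top-level record and lies in $E$. The outcome is "yes" if the answer is at least $1/2$. It processes a block with $3d$ tests.

1. For each $i\in[d]$, test whether the $i$-th coordinate of $z$ is nonnegative. Record the outcomes as $a\in\{\pm1\}^d$.
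2. For each $t'\in[d]$, test $\langle a,z\rangle/\sqrt d\ge t'$. Let $t$ be the largest value with outcome "yes", or $1$ if there is none.
3. For each $h\in[d]$, test whether entry $(a,t,h)$ is present.

The block *passes* if $\sqrt d/2\le t<d$ and some $h$ has outcome "yes". The algorithm then descends into $F_{(a,t,h)}$ for the first such $h$. Otherwise, the block *fails*, and the algorithm moves to the next block of the same envelope. After $R$ failures in total, it aborts and outputs $+1$. At level $0$, it reads the bit with one test and outputs it.

At most $n+R\le2R$ blocks are processed, so there are at most $6dR+1=O(n^6+b)$ queries. Replacing each record by its values on all possible queries makes the domain finite and preserves hiding.

*A block that passes is safe:* Fix a $(1/20)$-valid sequence. We maintain that, after $i$ descents, the current envelope is for the bit $\theta$, and its record is present with probability at least $1-i/(10n)\ge0.9$.

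A record's content is independent of its presence. So a test says "yes" when $\Pr[E]\ge2/3$ and "no" when $\Pr[E]\le1/3$. In particular, a threshold test on a unit-variance Gaussian correctly compares the mean with the threshold whenever they differ by at least $1/2$.

Suppose a level-$j$ block passes with address $x=(a,t,h)$, and put $y=\langle a,\mu\rangle/\sqrt d$. The outcomes at $t$ and $t+1$ give $|y-t|\le2$. The outcome at $h$ gives $|U_x|\le B$, since otherwise the entry is present with probability at most $1/3$. Hence, for large $C_0$,
$$Y_x=\nu^{-2}y+j(y-t)-\Big(j+\frac1\lambda\Big)U_x\ge\nu^{-2}\Big(\frac{\sqrt d}2-2\Big)-2n-10010\,n^{5/2}>0.$$
So $F_x$ is an envelope for $\theta$. Moreover, $s_x(z)\sim N(y-t,1)$, so entry $x$ is absent with probability at most
$$\frac\lambda2\,\mathbb E\big(U_x-s_x(z)\big)^2\le\frac\lambda2\big((B+2)^2+1\big)\le\frac1{10n}.\tag{2}$$
The invariant is preserved. Thus the algorithm outputs $\theta$ unless it aborts.

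*Aborting is unlikely:* Call a block *good* if $2d\le\|\mu\|_1\le d^{3/2}/2$ and every pair $(a,t)$ has some $h$ with $|U_{(a,t,h)}|\le B$.

A good block always passes. Step 1 errs only on coordinates of $\mu$ with magnitude below $1/2$, so $\sqrt d\le y\le d/2$. Step 2 then gives $|y-t|\le2$, and hence $\sqrt d/2\le t<d$. By (2), some test in Step 3 says "yes".

We bound the three ways in which a block can fail to be good.

- By Fact 2.3, $\Pr[\|\mu\|_1<2d]\le(4.4/\nu)^d\le2^{-8d}$.
- By a union bound over sign vectors, $\Pr[\|\mu\|_1>d^{3/2}/2]\le2^de^{-d^2/(8\nu^2)}\le2^{-8d}$ for large $C_0$.
- Each address has $\Pr[|U_x|>B]\le3^n\cdot2e^{-50n}\le2^{-10}$. So some pair $(a,t)$ has no suitable $h$ with probability at most $d\,2^d\,2^{-10d}\le2^{-8d}$.

Thus a block is bad with probability at most $2^{-7d}$. Goodness depends only on the block's own $\mu$ and $U_x$, so it is independent across all blocks at all levels.

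There are at most $2^{6dR}$ sequences of test outcomes that end in an abort. Each one names $R$ distinct failed blocks. It can arise from valid answers only if all of them are bad. So the probability that any valid sequence aborts is at most $2^{6dR}\,2^{-7dR}\le2^{-b}$. ∎

### 5.2 Resampling an Unknown Set of Coordinates

Let $\Pi$ be a prior over distributions on a finite set. Draw $F_w\sim\Pi$ independently for each $w$ in a finite index set, and let $S_w$ consist of $m$ samples from $F_w$. Write $F=(F_w)$ and $S=(S_w)$.

To *resample* coordinate $w$, draw a new distribution from the posterior of $\Pi$ given $S_w$, and replace $S_w$ by $m$ fresh samples from it. Let $S^\Lambda$ be the result of independently resampling the coordinates in a set $\Lambda$. The next lemma applies to tests that read every coordinate, and its bound does not depend on the number of coordinates.

**Lemma 5.2.** *Let $\Lambda$ be a random set, independent of $(F,S)$, with $\Pr[w\in\Lambda]\le p$ for every $w$. For every function $T$ with values in $[0,1]$,*
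$$\mathbb E\Big[\big(\mathbb E[T(S)-T(S^\Lambda)\mid F,\Lambda]\big)^2\Big]\le p.$$

*Proof.* For one coordinate, define the operator $J$ by $(J\phi)(F_w)=\mathbb E[\phi(S_w)\mid F_w]$, between the $L^2$ spaces of the two marginals. Its adjoint is conditional expectation given $S_w$. So $(J^*J\phi)(S_w)$ is the expected value of $\phi$ after resampling.

The operator $J^*J$ is a positive semidefinite contraction on a finite-dimensional space. Take an orthonormal eigenbasis $\phi_i$, with eigenvalues $\xi_i\in[0,1]$. The functions $J\phi_i$ are orthogonal, with squared norms $\xi_i$.

Expand $T=\sum_\alpha\hat T(\alpha)\bigotimes_w\phi_{\alpha_w}$, where $\sum_\alpha\hat T(\alpha)^2\le1$, and put $\xi_\alpha=\prod_w\xi_{\alpha_w}$. For fixed $\Lambda$, the inner conditional expectation in the lemma equals
$$\sum_\alpha\hat T(\alpha)\Big(1-\prod_{w\in\Lambda}\xi_{\alpha_w}\Big)\bigotimes_wJ\phi_{\alpha_w}.$$
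Since $(1-x)^2\le\ln(1/x)$ on $(0,1]$, its squared norm is at most
$$\sum_{\alpha:\,\xi_\alpha>0}\hat T(\alpha)^2\,\xi_\alpha\sum_{w\in\Lambda}\ln(1/\xi_{\alpha_w}).$$
Averaging over $\Lambda$ gives at most $p\sum_{\alpha:\,\xi_\alpha>0}\hat T(\alpha)^2\,\xi_\alpha\ln(1/\xi_\alpha)\le p$. ∎

### 5.3 The Lower Bound

**Theorem 5.3** (Formal Statement of Theorem 3). *Let $\tau\le10^{-3}$ and $1/\tau^2\le m\le k^{1/6}/C$. There is a deterministic algorithm $\mathcal A$, making at most $k$ queries and outputting one bit, such that every weakly sound $(m,c)$-scheme for $\mathcal G_{\mathcal A}$ has $c=\Omega(k/(m\tau^2))$.*

*Proof.* Use the tree of Section 4, and the envelopes of Lemma 5.1 with $n=2m$ and $b=2L+7$. Given $\mu$ and an envelope $F_w$ for each leaf $w$, define
$$\mathcal D_{\mu,F}=\mathcal D_\mu\times\prod_wF_w.$$
The algorithm $\mathcal A$ runs $\mathsf{Walk}$ on the first component, reaches a leaf $w$, and outputs the result of $\mathsf{Open}$ on component $w$. It makes $O(L+m^6)$ queries. For large $C$, we can therefore choose $L=\Omega(k)$ so that it makes at most $k$ queries and Lemma 4.2 applies.

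However the $4^L$ bits are chosen, all the envelopes open correctly with probability at least $0.99$. Write the verifier's sample as $(Z,S)$, where $Z$ comes from $\mathcal D_\mu$ and $S$ from the envelopes. We compare two experiments. In both, $\mu$ is drawn from its prior and $\Lambda=\Lambda(\mu)$.

*Completeness:* Draw every $F_w$ from $\Pi_{+1}$, and let $\mathcal D_P=\mathcal D_V=\mathcal D_{\mu,F}$. With probability at least $0.99$, the only good hypothesis is $+1$. Therefore
$$\Pr[Z\text{ is tame and the verifier outputs }+1]\ge2/3-0.02.\tag{3}$$

*Weak Soundness:* Draw $F'_w$ from $\Pi_{-1}$ for $w\in\Lambda$, and from $\Pi_{+1}$ for other $w$. For $w\notin\Lambda$, put $F_w=F'_w$. For $w\in\Lambda$, draw an auxiliary $m$-sample $\tilde S_w$ from $F'_w$. Then draw $F_w$ from the posterior of $\Pi_{+1}$ given $\tilde S_w$, which is well defined by hiding. Run the honest prover on $\mathcal D_P=\mathcal D_{\mu,F}$ and the verifier on $\mathcal D_V=\mathcal D_{\mu,F'}$.

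With probability at least $0.98$, $\mu$ is regular and all of the verifier's envelopes open correctly. In that case, the only good hypothesis for $\mathcal D_V$ is $-1$. Applying weak soundness to each fixed pair $(\mathcal D_P,\mathcal D_V)$ gives
$$\Pr[Z\text{ is tame and the verifier outputs }+1]\le1/3+0.02.\tag{4}$$

*Comparing the experiments:* In the second experiment, fix $\mu$ and consider $w\in\Lambda$. The auxiliary sample and the verifier's sample together form $2m$ samples from $F'_w\sim\Pi_{-1}$. By hiding, they have the same joint law as under $\Pi_{+1}$. Hence $(F_w,\tilde S_w)$ is distributed as a draw from $\Pi_{+1}$ together with an $m$-sample from it. Given this pair, the verifier's sample is distributed as a resampling of $\tilde S_w$.

So the second experiment has the same law as the first with $S$ replaced by $S^\Lambda$, for the prior $\Pi=\Pi_{+1}$. In particular, $(\mu,Z,F)$ has the same law in both, and $F$ is independent of $(\mu,Z)$.

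Let $f_\pi$ be the probability that the honest prover publishes $\pi$, given $(r,\mu,F)$. Then $\sum_\pi f_\pi^2\le\sum_\pi f_\pi=1$. Let $T_\pi(r,Z,S)$ be the probability that the verifier outputs $+1$ on $\pi$ if $Z$ is tame, and $0$ otherwise. Put
$$\delta_\pi=\mathbb E\big[T_\pi(r,Z,S)-T_\pi(r,Z,S^\Lambda)\ \big|\ r,\mu,Z,F\big].$$
Condition on $r$ and a tame $Z$. By Lemma 4.2, each leaf lies in $\Lambda$ with probability at most $p_*$. Lemma 5.2 therefore gives $\mathbb E\,\delta_\pi^2\le p_*$ for every $\pi$.

Subtracting (4) from (3) and applying Cauchy–Schwarz,
$$\frac14\le\sum_\pi\mathbb E[f_\pi\delta_\pi]\le\Big(\sum_\pi\mathbb Ef_\pi^2\Big)^{1/2}\Big(\sum_\pi\mathbb E\,\delta_\pi^2\Big)^{1/2}\le\sqrt{2^cp_*}.$$
Thus $c\ge\log_2(1/p_*)-4$. For large $C$, this is $\Omega(k/(m\tau^2))$. ∎
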